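\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\bG}{\bm G}
\newcommand{\bH}{\bm H}
\newcommand{\bI}{\bm I}
\newcommand{\bM}{\bm M}
\newcommand{\bP}{\bm P}
\newcommand{\bQ}{\bm Q}
\newcommand{\bc}{\bm c}
\newcommand{\be}{\bm e}
\newcommand{\bw}{\bm w}
\newcommand{\by}{\bm y}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}

\title{Learning conditional expectations from a black box\\ with near-optimal training cost and surrogate size}
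\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of learning a surrogate for $f(x)=\E[g(x,Z)]$ when the bounded random field $g$ is available only through evaluations. We give an algorithm that makes at most $L$ evaluations and returns a convex combination of at most $n$ realizations of the field. Its mean squared error is at most an absolute constant times $(1+S_r^2)/L+\tau_r/n$, simultaneously for all $1\le r\lesssim n/\log^3L$. Here $S_r$ is the sum of the square roots of the $r$ largest covariance eigenvalues, and $\tau_r$ is the sum of the remaining eigenvalues. The algorithm is given no basis, kernel, or smoothness information. For every spectrum we prove a lower bound of the same form, valid for all surrogates that make $n$ evaluations per prediction. In particular, when the square roots of the eigenvalues are summable, $\mathcal O(\e^{-2})$ evaluations suffice to learn the whole function to accuracy $\e$ with about $1/\e$ terms. This is the order of the Monte Carlo cost of a single value. We also show that nonadaptive training can be polynomially more expensive. The main tool is a procedure that samples the important rows and columns of a bounded matrix while reading few of its entries.
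\end{abstract}

\section{Introduction}\label{sec:intro}

Pricing, calibration, and uncertainty propagation often require a conditional expectation $f(x)=\E[g(x,Z)]$ at a great many parameters $x$. It then pays to train a surrogate once and reuse it. Two costs are involved: the number $L$ of evaluations of $g$ spent on training, and the number $n$ spent on each prediction. Plain Monte Carlo (MC) needs no training, but its accuracy $\e$ comes at the price of $n\asymp\e^{-2}$ evaluations for every parameter.

Adcock, Hientzsch, Narayan, and Xu \cite{AHNX} proposed to take the surrogate from the span of $n$ realizations $g(\cdot,Z_j)$, and to fit it by least squares with Christoffel sampling and an optimized allocation of the budget $L$. Such a surrogate is stored as $n$ random seeds and $n$ weights, and it needs no basis on the parameter domain. Their analysis bounds the approximation error of the random subspace and the statistical error of the fit. It leads to a basic question: \emph{what is the smallest error that can be achieved with given $L$ and $n$, when everything about the field has to be learned from the same $L$ evaluations?} We answer this question for bounded fields, up to logarithmic factors.

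\subsection{Problem setup}

Let $(\Omega,\mu)$ be a probability space, let $Z$ be a random element of a space $\mathbb H$, and let $g:\Omega\times\mathbb H\to[-1,1]$ be measurable. We may draw independent points from $\mu$ and independent copies of $Z$, called seeds, and evaluate $g$ at any pair of them. Only evaluations of $g$ are counted. Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of the covariance operator of $g(\cdot,Z)$ on $L^2_\mu(\Omega)$, and put
\begin{equation}\label{eq:Stau}
S_r\coloneqq\sum_{i\le r}\sqrt{\lambda_i},\qquad \tau_r\coloneqq\sum_{i>r}\lambda_i,\qquad r\ge0.
\end{equation}
Thus $\tau_0\le1$ is the total noise variance. We look for a surrogate
\begin{equation}\label{eq:surrogate}
\widehat f=\sum_jw_j\,g(\cdot,z_j),\qquad w_j\ge0,\qquad\sum_jw_j=1,\qquad\|\bm w\|_0\le n,
\end{equation}
with small mean squared error (MSE) $\E\|\widehat f-f\|_{L^2_\mu}^2$. A surrogate of this form inherits every convex constraint satisfied by the realizations, such as positivity or monotonicity in $x$.

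Our point of comparison is \cite[Theorems 5.1 and 6.3]{AHNX}. For $n\gtrsim r\log^3r$ independent seeds and subgaussian Karhunen--Lo\`eve coefficients, these results give, outside an event of small probability, an MSE of order at most
\begin{equation}\label{eq:old}
\frac{n\tau_0}{L}+r\tau_r.
\end{equation}
Their first term is smaller than shown when the variance and the Christoffel function are uneven, but in general it grows linearly with $n$. The evaluations needed to compute the Christoffel function are not included in $L$. We will show that the best possible error is instead governed by
\begin{equation}\label{eq:E}
\mathcal E_m(L,n)\coloneqq\min_{0\le r\le m}\left\{\frac{S_r^2}{L}+\frac{\tau_r}{n}\right\},
\end{equation}
where $r$ runs over integers and $m$ equals $n$ up to logarithmic factors.

Each term of \eqref{eq:E} has predecessors in settings where more is known. If $f$ and the kernel $\langle g(\cdot,z),g(\cdot,z')\rangle_{L^2_\mu}$ are available, choosing the seeds is a kernel quadrature problem. Spectral error bounds for it are given in \cite{Bach,DKU}, and in \cite{HOL,NSU} for positive weights. Kernel thinning \cite{DM,SDM,CGSDM} compresses a large sample by repeated halving, and also needs a kernel. In our setting each kernel value is itself an unknown integral. The importance sampling of seeds used in \cite{Bach} is set aside as impractical in \cite[Section 6]{AHNX}.

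Multilevel MC for parametric integration \cite{HS} keeps the training cost from growing with the number of degrees of freedom, but it uses a known hierarchy of approximation spaces. Optimal sample allocation for several outputs \cite{CWW} starts from known covariances or from a pilot sample of all the models. The black-box methods closest to our goal are empirical cubature \cite{AKJ} and reduced basis control variates \cite{BL,BEL}. They evaluate the field on a full product of training parameters and seeds. With $\e^{-2}$ of each, this product has $\e^{-4}$ entries. We know of no earlier method that attains \eqref{eq:E} with all evaluations counted.

\subsection{Contributions}

\begin{itemize}
\item We construct an algorithm whose only parameters are $L$ and $n$. It returns an unbiased surrogate of the form \eqref{eq:surrogate} and attains \eqref{eq:E} up to an explicit remainder (Theorem~\ref{thm:main}). No smoothness, incoherence, or moment condition on the Karhunen--Lo\`eve coefficients is assumed.
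\item We prove that $\mathcal E_{2n}(L,n)/40$ is a minimax lower bound for every prescribed spectrum (Theorem~\ref{thm:lower}). It applies to arbitrary nonlinear and adaptive predictors. For $\lambda_i\asymp i^{-2a}$ with $a\ne1$, the two bounds agree up to constants, except in a polylogarithmic window around one value of $n$, where they agree up to $\log^3L$ (Corollary~\ref{cor:poly}). For nonadaptive training, the lower bound holds with $r$ in place of $S_r^2$.
\item The main new ingredient is a screening procedure for an arbitrary $N\times N$ matrix with bounded entries (Theorem~\ref{thm:screen}). If the nuclear norm is $\mathcal O(N)$, the procedure reads $\mathcal O(N)$ entries and selects weighted rows that resolve the matrix down to singular values of order $\sqrt N$, up to logarithms.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:two} explains the origin of \eqref{eq:E} and reduces the problem to one about a matrix. Section~\ref{sec:thin} describes how seeds are discarded, and Section~\ref{sec:screen} how evaluation points are found. Section~\ref{sec:main} combines the two steps and states the error bound. Section~\ref{sec:lower} gives the lower bounds. All proofs are in the appendices.

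\subsection{Notation}

We write $[N]=\{1,\dots,N\}$, $\be_j$ for the coordinate vectors, $\mathcal P_N$ for the probability simplex in $\R^N$, and $\|\bw\|_0=|\supp\bw|$. The spectral, Frobenius (Hilbert--Schmidt), and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$. For positive semidefinite matrices,
\[
\bm A\approx\bm B\quad\text{means}\quad\tfrac12\bm B\preceq\bm A\preceq\tfrac32\bm B.
\]
We use freely that the square root is operator monotone and that inversion reverses the order $\preceq$ \cite{Bhatia}. Unless stated otherwise, $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants.

\section{Two perspectives on the evaluation budget}\label{sec:two}

The first perspective is that of stratified sampling. Suppose that $\Omega$ contains known disjoint sets of measures $\lambda_1,\lambda_2,\dots$, that the field equals an independent random sign of unknown mean on each set, and that it vanishes elsewhere. If $L_i$ training evaluations go to the $i$th set, a prediction there rests on $L_i+n$ observations. The best MSE is then of order
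\begin{equation}\label{eq:neyman}
\min\Big\{\sum_i\frac{\lambda_i}{n+L_i}:\ L_i\ge0,\ \sum_iL_i\le L\Big\}.
\end{equation}
The Neyman allocation $L_i\propto\sqrt{\lambda_i}$ on the first $r$ sets gives at most $S_r^2/L+\tau_r/n$. Our main theorem says that every bounded field can be learned about this well, although its modes are unknown and each evaluation mixes all of them.

The second perspective is that of a partly observed matrix. Let $N$ be the largest power of two with $N\le L$. Draw independent points $x_1,\dots,x_N\sim\mu$ and seeds $z_0,\dots,z_N$, and set
\begin{equation}\label{eq:pool}
y_j\coloneqq\frac{g(\cdot,z_j)-g(\cdot,z_0)}2,\qquad
\bG\coloneqq\big(y_j(x_i)\big)_{i,j\in[N]}\in[-1,1]^{N\times N},\qquad
\bar f\coloneqq\frac1N\sum_{j\in[N]}g(\cdot,z_j).
\end{equation}
The subtraction removes the mean from $\bG$, and reading an entry costs at most two evaluations. The average $\bar f$ has MSE $\tau_0/N$, which is small enough. We have to compress it from $N$ terms to $n$ terms, and we can read at most $N$ of the $N^2$ entries of $\bG$.

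Uniformly chosen rows are not sufficient. Take $k$ sets of measure $k^{-2}$ in the example above, so that $S_k=1$, and hide their location. A uniformly drawn point misses all of them with probability $1-1/k$. The algorithm must find these rare rows before it can allocate its budget to them, and it must also do so when they are covered by other modes.

\section{Balanced thinning}\label{sec:thin}

We start from equal weights on the $N$ seeds and halve the support repeatedly. When at most $s$ seeds remain, we evaluate them on a set $J$ of rows and discard seeds in such a way that the surrogate does not change on $J$. As $s$ decreases, larger sets $J$ become affordable. This way of distributing work is familiar from multilevel MC and from \cite{SDM}.

One halving step is provided by the next lemma. It is a form of the cube method \cite{DT} with the covariance control of Bansal and Garg \cite{BG,Bansal}. A short proof is included in Appendix~\ref{app:thin}.

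\begin{lemma}\label{lem:thin}
Let $s\ge16$, let $\bw\in\mathcal P_N$ have entries at most $4/s$, and let $\bm B$ be a matrix with $N$ columns and at most $s/16$ rows. Using only $\bw$ and the columns of $\bm B$ in $\supp\bw$, one can generate a random $\bw'\in\mathcal P_N$ with entries at most $4/s$ such that
\[
\|\bw'\|_0\le s/2,\qquad\bm B\bw'=\bm B\bw,\qquad\E[\bw']=\bw,\qquad\Cov[\bw']\preceq\frac8s\diag(\bw).
\]
\end{lemma}

Any part of the columns that can be reconstructed linearly from their values on $J$ is unaffected by such a step. The reconstruction enters only the analysis, so it may depend on quantities that the algorithm never learns. To choose $J$ we use weighted least squares with constant oversampling. The following is the main theorem of Dolbeault and Cohen \cite{DC}, applied to the uniform measure on $[N]$; see \cite{CD} for a constructive version.

\begin{lemma}[\cite{DC}]\label{lem:ls}
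There is an absolute constant $\kappa\ge1$ with the following property. For every subspace $V\subseteq\R^N$ there are a random set $J\subseteq[N]$ with $|J|\le\kappa\dim V$ and a random matrix $\bm R\in\R^{N\times N}$, whose columns outside $J$ vanish, such that
\[
\E\|\by-\bm R\by\|_2^2\le\kappa\min_{\bm v\in V}\|\by-\bm v\|_2^2\qquad\text{for all }\by\in\R^N.
\]
\end{lemma}

For $V=\{0\}$ we take $J=\emptyset$ and $\bm R=0$. It remains to find suitable subspaces $V$ within the budget.

\section{Screening rows and columns}\label{sec:screen}

In this section $\bG\in[-1,1]^{N\times N}$ is any fixed matrix, $\sigma_1\ge\dots\ge\sigma_N$ are its singular values, and $\ell\coloneqq\lceil500\log L\rceil$.

\subsection{Square-root scores}

For $\gamma>0$, a matrix $\bH$, and a vector $\by$, put
\[
q_\gamma(\by;\bH)\coloneqq\by^\top(\bH\bH^\top+\gamma^2\bI)^{-1/2}\by.
\]
The row and column scores of $\bG$ at level $\gamma$ are
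\[
a_i(\gamma)\coloneqq1+q_\gamma(\bG^\top\be_i;\bG^\top),\qquad b_j(\gamma)\coloneqq1+q_\gamma(\bG\be_j;\bG).
\]
They lie in $[1,1+N/\gamma]$, and halving $\gamma$ multiplies each by a factor in $[1,2]$. Both families sum to $\gamma D(\gamma)$, where
\begin{equation}\label{eq:D}
D(\gamma)\coloneqq\frac1\gamma\Big(N+\sum_{i\in[N]}\frac{\sigma_i^2}{\sqrt{\sigma_i^2+\gamma^2}}\Big),\qquad\text{so that}\qquad2D(\gamma)\le D(\gamma/2)\le4D(\gamma).
\end{equation}
With the exponent $-1$ in place of $-1/2$, $q_\gamma$ would give the ridge leverage scores \cite{AM,CMM}, that is, a regularized Christoffel function. Passing to a square root is the device used by Musco and Woodruff \cite{MW} for positive semidefinite matrices. There the entries of the matrix are inner products of the columns of its square root, which makes the scores accessible. A general matrix offers no such access.

Given estimates $\widetilde a_i\ge1$ of the row scores and independent variables $u_i$, uniform on $(0,1)$, define for $h\ge\gamma$
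\begin{equation}\label{eq:P}
\bP_h\coloneqq\diag\Big(\frac{\mathbf 1\{u_i\le p_i(h)\}}{\sqrt{p_i(h)}}\Big),\qquad p_i(h)\coloneqq\min\Big\{1,\frac{\ell\,\widetilde a_i}h\Big\}.
\end{equation}
The selected sets of rows are nested and grow as $h$ decreases. Define $\bQ_h$ in the same way from column estimates $\widetilde b_j$ and independent uniform variables $v_j$. The rows selected by $\bP_\gamma$ and the columns selected by $\bQ_\gamma$ are called \emph{active}, and $\bM\coloneqq\bP_\gamma\bG\bQ_\gamma$ is the \emph{core}.

The next lemma, proved in Appendix~\ref{app:sample}, is the reason for using these scores. A row sample drawn according to the row scores controls the column scores, and each of its nested subsamples already gives an upper estimate.

\begin{lemma}\label{lem:sample}
Fix $h\ge\gamma$, $\beta\ge1$, $\by\in[-1,1]^N$, and $\bH\in\R^{N\times N}$ with $q_\gamma(\bH^\top\be_i;\bH^\top)\le\beta\,\widetilde a_i$ for all $i$. Put $\widehat\bH=\bP_\gamma\bH$, $q=q_\gamma(\by;\bH)$, and
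\[
F=h+\min_{\bc\in\R^N}\Big\{\|\bP_h(\by-\bH\bc)\|_2^2+h\,\bc^\top(\widehat\bH^\top\widehat\bH+\gamma^2\bI)^{1/2}\bc\Big\}.
\]
With probability at least $1-4(N+1)e^{-\ell/(20\beta)}$,
\begin{equation}\label{eq:sample}
\widehat\bH^\top\widehat\bH+\gamma^2\bI\approx\bH^\top\bH+\gamma^2\bI,\qquad\frac\gamma6(1+q)\le F\le2h(1+q).
\end{equation}
If $h=\gamma$, then on the same event $q_\gamma(\bP_\gamma\by;\widehat\bH)\le4(1+q)$.
\end{lemma}

\subsection{Lazy evaluation of the scores}

We pass from level $\gamma$ to level $\gamma/2$, as in the regularization paths of \cite{KLMMS,RCCR}. For $h\in\{\gamma,2\gamma,\dots,N\}$ define
\begin{equation}\label{eq:F}
F_h(j)\coloneqq h+\min_{\bc\in\R^N}\Big\{\|\bP_h(\bG\be_j-\bG\bQ_\gamma\bc)\|_2^2+h\,\bc^\top(\bM^\top\bM+\gamma^2\bI)^{1/2}\bc\Big\},
\end{equation}
and put $F_{2N}(j)\coloneqq2N$. The matrix $\bP_h\bG\bQ_\gamma$ is a rescaled part of the core. Hence computing $F_h(j)$ requires only the entries of column $j$ in the rows selected by $\bP_h$. The column estimates for the next level are
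\begin{equation}\label{eq:update}
\widetilde b_j^+\coloneqq\frac{16}\gamma\min_{h\in\{\gamma,2\gamma,\dots,2N\}}F_h(j).
\end{equation}
The row estimates $\widetilde a_i^+$ are defined by transposition.

We cannot afford to compute \eqref{eq:update} for every $j$, but we need it only for the columns that are active at the next level. We therefore draw the next uniform variable $v_j^+$ first. Column $j$ will be active exactly when
\begin{equation}\label{eq:test}
v_j^+\le32\,\ell\,F_h(j)/\gamma^2\qquad\text{for all }h\in\{2N,N,\dots,\gamma\}.
\end{equation}
We check these conditions in the order listed and stop at the first violation. The check at scale $h$ has cost proportional to $1/h$, and it is reached with probability at most proportional to $h\,b_j(\gamma)$. So every scale obeys the same bound on its expected cost. Since \eqref{eq:update} is a minimum, early stopping does not change the active set, and the inclusion probabilities of the active columns are known exactly.

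\begin{algorithm}[ht]
\caption{Screening}\label{alg:screen}
\begin{algorithmic}[1]
\STATE Set $\gamma=N$ and $\widetilde a_i=\widetilde b_j=2$, and draw the uniform variables $u_i,v_j$.
\STATE Read the core $\bM$ and record $(\gamma,\bP_\gamma,\bM)$. If $(\gamma/2)^2<\ell N$, stop.
\STATE Draw new uniform variables. Find the next active columns and their estimates by \eqref{eq:test} and \eqref{eq:update}, and do the same for the rows.
\STATE Replace $\gamma$ by $\gamma/2$, adopt the new estimates and variables, and go to step 2.
\end{algorithmic}
Stop as soon as one more entry would bring the number read above $L/4$. On stopping, return the last recorded triple $(\gamma,\bP,\bM)$, or $(N,0,0)$ if there is none.
\end{algorithm}

\begin{theorem}\label{thm:screen}
There are absolute constants $c_0>0$ and $L_0$ such that, for $L\ge L_0$ and every $\bG\in[-1,1]^{N\times N}$, the output of Algorithm~\ref{alg:screen} has the following properties with probability at least $1-L^{-2}$.
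\begin{enumerate}
\item[(a)] $\gamma^2\ge\ell N$ and $D(\gamma)\ge c_0\sqrt{L/\ell^3}$.
\item[(b)] $\bG^\top\bP^2\bG+\gamma^2\bI\approx\bG^\top\bG+\gamma^2\bI$, and the singular values of $\bM$ satisfy $\widehat\sigma_i\le2\max\{\sigma_i,\gamma\}$.
\item[(c)] For every orthogonal projection $\bm\Pi$ on $\R^N$,
\[
\|\bm\Pi\bP\bG\|_F^2\lesssim\gamma^2+\sum_{i\in[N]}\min\big\{\sigma_i^2,\ \|\bm\Pi\bM\|_2^2+\gamma^2\big\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:screen}. Part (c) shows that the leading left singular vectors of the core approximate all columns of $\bP\bG$ on average, including those that were never read.

\section{The learning algorithm and its error bound}\label{sec:main}

Algorithm~\ref{alg:main} combines screening with thinning. A mode with estimated singular value $\widehat\sigma_i$ is protected once the number of seeds falls below $\widehat\sigma_i/\nu$. It thus receives a share of the budget proportional to $\widehat\sigma_i$, as in \eqref{eq:neyman}. The number $n_0$ is a sufficiently large absolute constant.

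\begin{algorithm}[ht]
\caption{Learning a convex surrogate}\label{alg:main}
\textbf{Input}: integers $1\le n\le L$; samplers for $\mu$ and $Z$; an evaluator for $g$.\\
\textbf{Output}: a surrogate $\widehat f$ of the form \eqref{eq:surrogate}.
\begin{algorithmic}[1]
\STATE If $n<n_0$, return the average of $n$ independent realizations.
\STATE Draw the points and seeds in \eqref{eq:pool}. Run Algorithm~\ref{alg:screen} on $\bG$ to obtain $(\gamma,\bP,\bM)$.
\STATE Let $\mathcal S$ be the set of powers of two in $(n,N]$. Take the smallest $\nu\ge0$ for which
\[
k_s\coloneqq\min\Big\{\Big\lfloor\frac s{16\kappa}\Big\rfloor,\ \#\big\{i:\widehat\sigma_i>\max\{\nu s,2\gamma\}\big\}\Big\}\qquad\text{satisfy}\qquad\kappa\sum_{s\in\mathcal S}s\,k_s\le\frac L4.
\]
\STATE Set $\bw=(1/N,\dots,1/N)^\top$.
\FOR{$s\in\mathcal S$ in decreasing order}
\STATE Let $V_s$ be the span of the $k_s$ leading left singular vectors of $\bM$. Draw $J_s$ by Lemma~\ref{lem:ls}, using fresh randomness.
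\STATE Read $\bG$ on $J_s\times\supp\bw$. Update $\bw$ by Lemma~\ref{lem:thin}, with $\bm B$ the rows of $\bG$ in $J_s$.
\ENDFOR
\STATE Return $\widehat f=\sum_{j\in[N]}w_j\,g(\cdot,z_j)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Error of Algorithm~\ref{alg:main}]\label{thm:main}
There is an absolute constant $C$ such that the following holds for every field with $|g|\le1$ and all integers $1\le n\le L$. Algorithm~\ref{alg:main} always makes at most $L$ evaluations of $g$ and returns a convex combination $\widehat f$ of at most $n$ realizations. Moreover, $\E[\widehat f]=f$, and for every integer $0\le r\le n/C$,
\begin{equation}\label{eq:main}
\E\|\widehat f-f\|_{L^2_\mu}^2\le C\left[\frac{S_r^2}L+\frac{\tau_r}n+\frac{(r+1)\log^3(2L)}n\cdot\frac{1+S_r^2}L\right].
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:main}.

\paragraph{Computational complexity}
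The budget $L$ covers all evaluations of $g$, including those used to discover the spectrum and to choose points and seeds. Each prediction costs at most $n$ more. The remaining work consists of finite-dimensional linear algebra, the sampler of Lemma~\ref{lem:ls}, and the semidefinite feasibility problems in Lemma~\ref{lem:thin}. We have not optimized this work or the constants.

\paragraph{Error bounds}
For $1\le r\le n/(C\log^3(2L))$, the bound \eqref{eq:main} reduces to $(1+S_r^2)/L+\tau_r/n$, up to a constant. Compared with \eqref{eq:old}, the factor $n\tau_0$ is replaced by $1+S_r^2$, and the approximation term is divided by $rn$. Since $S_r^2+\tau_r\ge\tau_0$ and $n\le L$, we always have $\mathcal E_m(L,n)\ge\tau_0/L$. Therefore \eqref{eq:main} implies
\begin{equation}\label{eq:upperE}
\E\|\widehat f-f\|_{L^2_\mu}^2\lesssim\frac1{\tau_0}\min\Big\{\mathcal E_{n/(C\log^3(2L))}(L,n),\ \log^3(2L)\,\mathcal E_{n/C}(L,n)\Big\}.
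\end{equation}
The prefactor is a constant in the highly noisy regime, where the noise level is comparable to the bound on $g$.

Suppose now that $S\coloneqq\sum_i\sqrt{\lambda_i}<\infty$. Then $\tau_r\le S\sqrt{\lambda_{r+1}}\le S^2/(r+1)$. Taking $r=\lfloor n/(C\log^3(2L))\rfloor$ gives
\[
\E\|\widehat f-f\|_{L^2_\mu}^2\lesssim\frac{1+S^2}L\qquad\text{with}\qquad n\asymp\sqrt L\,\log^{3/2}(2L).
\]
So the whole function is learned at the MC rate, and each prediction costs about the square root of the training cost. For example, let $\mu$ be uniform on $[0,1]^d$ and let $\E\|g(\cdot,Z)\|_{H^p}^2<\infty$. Then $\tau_r=\mathcal O(r^{-2p/d})$, and $S<\infty$ when $p>d/2$. This is the smoothness threshold known for multilevel methods \cite{HS}. Algorithm~\ref{alg:main} reaches it without using $p$, $d$, or the coordinates of the points.

\begin{remark}
An unbounded field can be clipped to $[-B,B]$ and rescaled. Let $\delta^2$ be the mean square of the part removed. Clipping changes $f$ by at most $\delta$, $S_r$ by at most $\sqrt r\,\delta$, and $\sqrt{\tau_r}$ by at most $\delta$. Hence the surrogate built from clipped realizations satisfies \eqref{eq:main} up to a constant, with $B^2+S_r^2$ in place of $1+S_r^2$ and an additional term $\delta^2\log^3(2L)$. For subgaussian values, taking $B$ of order $\sqrt{\log L}$ makes this term negligible.
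\end{remark}

\section{Optimality and the role of adaptivity}\label{sec:lower}

For the lower bounds we allow much more general methods. Let $\Omega=\mathbb H=[0,1]$, both with Lebesgue measure. An \emph{$(L,n)$-method} is a measurable randomized procedure with two phases. In training, it evaluates $g$ at no more than $L$ adaptively chosen pairs in $[0,1]^2$ and stores an arbitrary record. Given this record and an input $x$, it makes at most $n$ further adaptive evaluations, at any pairs, and returns a number $\widehat f(x)$. The record is not changed between inputs. Training is \emph{nonadaptive} if its pairs are chosen before any value is seen.

Fix a sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$ with sum at most one, and define $S_r$, $\tau_r$, and $\mathcal E_m$ from it. Let $\mathcal G$ be the class of fields with $|g|\le1$ whose $i$th covariance eigenvalue is at most $\lambda_i$ for every $i$. Put
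\[
e^2(L,n)\coloneqq\inf_{(L,n)\text{-methods}}\ \sup_{g\in\mathcal G}\ \E\|\widehat f-f\|_{L^2_\mu}^2,
\]
and let $e^2_{\rm non}(L,n)$ be the same infimum over methods with nonadaptive training. The methods may know the sequence $(\lambda_i)$.

\begin{theorem}\label{thm:lower}
For every such sequence and all $L,n\ge1$,
\[
e^2(L,n)\ge\frac1{40}\,\mathcal E_{2n}(L,n),\qquad e^2_{\rm non}(L,n)\ge\frac1{36}\min_{r\ge0}\Big\{\frac rL+\frac{\tau_r}n\Big\}.
\]
\end{theorem}

The right side of \eqref{eq:main} is increasing in the eigenvalues, so \eqref{eq:main} and \eqref{eq:upperE} also bound $e^2(L,n)$. When $\tau_0\asymp1$, the minimax error therefore lies between constant multiples of $\mathcal E_{2n}$ and $\mathcal E_{n/(C\log^3(2L))}$. For algebraic decay this gives explicit rates. The proofs of the theorem and of the next corollary are in Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:poly}
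Let $\lambda_i$ be proportional to $i^{-2a}$ with sum one, and let $1\le n\le L$. Put
\[
\mathcal R=\begin{cases}n^{-2a}+L^{-1},&a>1,\\ n^{-2a}+L^{1-2a}n^{2a-2},&\frac12<a<1,\end{cases}
\qquad
n_*=\begin{cases}L^{1/(2a)},&a>1,\\ L^{1/2},&\frac12<a<1.\end{cases}
\]
With constants depending only on $a$, we have $\mathcal R\lesssim e^2(L,n)\lesssim\mathcal R\log^3(2L)$. If $n\le n_*/\log^3(2L)$ or $n\ge n_*\log^3(2L)$, then $e^2(L,n)\asymp\mathcal R$. Algorithm~\ref{alg:main} attains these upper bounds.
\end{corollary}

\begin{remark}
Let $a>1$. Accuracy $\e$ requires $n\gtrsim\e^{-1/a}$ and $L\gtrsim\e^{-2}$, and both are attained together up to a logarithmic factor in either one. With nonadaptive training and $n\asymp\e^{-1/a}$, Theorem~\ref{thm:lower} forces $r\gtrsim n$ for small $\e$, and hence $L\gtrsim n\e^{-2}$. The factor $n$ in \eqref{eq:old} therefore cannot be removed by any design fixed in advance, including sparse grids and quasi-MC rules. Heinrich \cite{Heinrich} showed earlier that adaptivity helps in parametric integration, for different classes of integrands and also by hiding the relevant rows.
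\end{remark}

\section{Conclusion}

For bounded fields in the highly noisy regime, the trade-off between training cost, prediction cost, and accuracy is given by \eqref{eq:E}, up to a logarithmic factor in the range of $r$. A single black-box algorithm attains it with a convex combination of realizations. In the minimax sense, little is therefore lost by restricting to surrogates of the type proposed in \cite{AHNX}, provided that the seeds and the evaluation points are selected adaptively.

We do not know whether the factor $\log^3(2L)$ in \eqref{eq:main} can be removed, or what replaces \eqref{eq:E} for fields with heavy tails. Our results concern the number of evaluations. An implementation with small constants and near-linear arithmetic cost remains to be developed and tested.

\appendix

\section{Balanced thinning}

\subsection{Proof of Lemma~\ref{lem:thin}}\label{app:thin}

For a square matrix $\bm U$, let $\diag\bm U$ be its diagonal part. We first show that every subspace $W\subseteq\R^m$ with $\dim W\ge m/2>0$ contains the range of a nonzero matrix $\bm U$ with
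\begin{equation}\label{eq:subiso}
0\preceq\bm U\preceq2\diag\bm U.
\end{equation}
Apply the minimax theorem to $\tr(\bm Y(2\diag\bm U-\bm U))=\tr(\bm U(2\diag\bm Y-\bm Y))$, where $\bm U$ and $\bm Y$ are positive semidefinite with trace one and $\bm U$ has range in $W$. If \eqref{eq:subiso} has no solution, we obtain $\bm Y\succeq0$ with $\bm v^\top\bm Y\bm v>2\bm v^\top\bm\Delta\bm v$ for all nonzero $\bm v\in W$, where $\bm\Delta=\diag\bm Y$. Write $\bm Y=\bm\Delta^{1/2}\bm Y_0\bm\Delta^{1/2}$, where $\bm Y_0\succeq0$ has diagonal entries at most one. The strict inequality shows that $\bm\Delta^{1/2}$ is injective on $W$. So $\bm Y_0$ has at least $m/2$ eigenvalues greater than $2$, which contradicts $\tr\bm Y_0\le m$.

Append a row of ones to $\bm B$, so that it has $p\le s/16+1\le s/8$ rows. We run a random walk in $[0,4/s]^N$ starting from $\bw$. Call a coordinate free if it lies in $(0,4/s)$. As long as more than $2p$ coordinates are free, let $W$ be the space of vectors in $\ker\bm B$ supported on them. Its dimension exceeds half their number, so there is a matrix $\bm U=\sum_l\bm u_l\bm u_l^\top$ satisfying \eqref{eq:subiso}, with nonzero $\bm u_l\in W$.

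Let $t_l^+,t_l^->0$ be the largest steps along $\bm u_l$ and $-\bm u_l$ that stay in the box. Choose $l$ with probability proportional to $1/(t_l^+t_l^-)$. Then move by $t_l^+\bm u_l$ with probability $t_l^-/(t_l^++t_l^-)$, and by $-t_l^-\bm u_l$ otherwise. Given $l$, the step has mean zero and covariance $t_l^+t_l^-\bm u_l\bm u_l^\top$. Its covariance given the past is therefore a multiple of $\bm U$.

Every step fixes at least one more coordinate, so the walk ends at some $\bw'$ after at most $N$ steps. It preserves $\bm B\bw$, hence also the sum of the weights, and it never moves a zero coordinate. At the end, at most $s/4$ coordinates equal $4/s$ and at most $2p\le s/4$ are free. Thus $\|\bw'\|_0\le s/2$. The walk is a martingale, so $\E[\bw']=\bw$, and summing \eqref{eq:subiso} over the steps gives $\Cov[\bw']\preceq2\diag\Cov[\bw']$. Finally, $\operatorname{Var}[w_j']\le\E[(w_j')^2]\le(4/s)w_j$. \qed

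\section{Screening rows and columns}

\subsection{Concentration inequalities}

We use two standard bounds. Let $\bm A\succ0$ be $p\times p$. Let $\bm A_i\succeq0$ be independent random matrices with $\sum_i\E[\bm A_i]\preceq\bm A$, each of which is either deterministic or satisfies $\bm A_i\preceq\theta\bm A$. Then
\begin{equation}\label{eq:bern}
\PP\Big(-\tfrac12\bm A\preceq\sum_i(\bm A_i-\E[\bm A_i])\preceq\tfrac12\bm A\Big)\ge1-2p\,e^{-1/(10\theta)}.
\end{equation}
This is the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp}. Indeed, after conjugation by $\bm A^{-1/2}$, the centered summands have norm at most $\theta$ and total variance at most $\theta$.

Next, let $X$ be a sum of independent nonnegative variables, each deterministic or at most $\theta$. Applying $e^t\le1+2t$ on $[0,1]$ to the moment generating function of the random terms gives
\begin{equation}\label{eq:chern}
\PP\big(X>2\E[X]+\theta\ell\big)\le e^{-\ell}.
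\end{equation}

\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

Put $\bm B=(\bH^\top\bH+\gamma^2\bI)^{1/2}$. For any matrix $\bH$, any vector $\by$, and $h\ge\gamma$, we claim that
\begin{equation}\label{eq:var}
\frac\gamma2\,q_\gamma(\by;\bH)\le\min_{\bc}\big\{\|\by-\bH\bc\|_2^2+h\,\bc^\top\bm B\bc\big\}\le h\,q_\gamma(\by;\bH).
\end{equation}
All three expressions are quadratic forms in $\by$ that are diagonal in a left singular basis of $\bH$. For a singular value $\sigma\ge0$, put $t=\sqrt{\sigma^2+\gamma^2}$. The coefficient in $q_\gamma$ is $1/t$, and the coefficient in the minimum is $ht/(\sigma^2+ht)$. The latter is at most $h/t$ because $ht\ge\gamma^2$. It increases with $h$, and at $h=\gamma$ it is at least $\gamma t/(2t^2)$. This proves \eqref{eq:var}.

By the Cauchy--Schwarz inequality and the assumption on the rows,
\begin{equation}\label{eq:row}
(\bH\bc)_i^2\le\beta\,\widetilde a_i\,\bc^\top\bm B\bc\le\frac{\beta\,\widetilde a_i}\gamma\,\bc^\top\bm B^2\bc.
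\end{equation}
The contribution of row $i$ to $\widehat\bH^\top\widehat\bH$ is deterministic if $p_i(\gamma)=1$, and is otherwise at most $(\beta/\ell)\bm B^2$. So \eqref{eq:bern} with $\bm A=\bm B^2$ gives the first part of \eqref{eq:sample}.

Now consider the positive definite quadratic form
\[
\mathcal Q(\bc,t)=\|t\by-\bH\bc\|_2^2+h\,\bc^\top\bm B\bc+ht^2\qquad\text{on }\R^{N+1}.
\]
By \eqref{eq:row} and $|y_i|\le1\le\beta\,\widetilde a_i$,
\[
(t\by-\bH\bc)_i^2\le2t^2+2\beta\,\widetilde a_i\,\bc^\top\bm B\bc\le\frac{2\beta\,\widetilde a_i}h\,\mathcal Q(\bc,t).
\]
Apply \eqref{eq:bern} with $\theta=2\beta/\ell$. It shows that inserting $\bP_h$ in the first term changes $\mathcal Q$ by a factor in $[1/2,3/2]$, uniformly in $(\bc,t)$. By the first part of \eqref{eq:sample}, replacing $\bm B$ by $(\widehat\bH^\top\widehat\bH+\gamma^2\bI)^{1/2}$ changes it by a further factor in $[\sqrt{1/2},\sqrt{3/2}]$. The product of the two factors lies in $[1/3,2]$. Setting $t=1$, minimizing over $\bc$, and using \eqref{eq:var} gives the bounds on $F$. The two failure probabilities add up to at most $4(N+1)e^{-\ell/(20\beta)}$.

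If $h=\gamma$, then \eqref{eq:var} applied to $\widehat\bH$ and $\bP_\gamma\by$ gives $(\gamma/2)\,q_\gamma(\bP_\gamma\by;\widehat\bH)\le F\le2\gamma(1+q)$. \qed

\subsection{Proof of Theorem~\ref{thm:screen}}\label{app:screen}

We analyze the procedure without the limit on the number of entries, since the actual run is an initial part of this one. The estimates \eqref{eq:update} are defined for all indices, whether or not they are computed. The estimates of a level depend only on the uniform variables of earlier levels. We show by induction that, outside an exceptional event, every level satisfies
\begin{equation}\label{eq:inv}
a_i(\gamma)\le\widetilde a_i\le48\,a_i(\gamma),\qquad b_j(\gamma)\le\widetilde b_j\le48\,b_j(\gamma),\qquad i,j\in[N].
\end{equation}
This holds at $\gamma=N$, where all scores lie in $[1,2]$. Condition on the earlier levels and assume \eqref{eq:inv}. Abbreviate $\bP=\bP_\gamma$, $\bQ=\bQ_\gamma$, $D=D(\gamma)$, and $b_j=b_j(\gamma)$. The failure probabilities are collected in Step 4.

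\emph{Step 1: sampling one side.} Apply Lemma~\ref{lem:sample} with $\beta=1$ and $h=\gamma$ to $\bG$ and each of its columns, and likewise to $\bG^\top$. This gives
\begin{align}
\bG^\top\bP^2\bG+\gamma^2\bI&\approx\bG^\top\bG+\gamma^2\bI,&q_\gamma(\bP\bG\be_j;\bP\bG)&\le4\widetilde b_j\quad\text{for all }j,\label{eq:one}\\
\bG\bQ^2\bG^\top+\gamma^2\bI&\approx\bG\bG^\top+\gamma^2\bI,&q_\gamma(\bQ\bG^\top\be_i;\bQ\bG^\top)&\le4\widetilde a_i\quad\text{for all }i.\label{eq:two}
\end{align}

\emph{Step 2: sampling the other side.} Condition on variables $(v_j)$ for which \eqref{eq:two} holds. The variables $(u_i)$ are independent of them, so Lemma~\ref{lem:sample} applies with $\bH=\bG\bQ$, $\by=\bG\be_j$, and $\beta=4$. The quantity $F$ in the lemma is then $F_h(j)$. By \eqref{eq:two}, $1+q_\gamma(\bG\be_j;\bG\bQ)$ lies between $\sqrt{2/3}\,b_j$ and $\sqrt2\,b_j$. Hence
\begin{equation}\label{eq:Fbounds}
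\frac\gamma8\,b_j\le F_h(j)\le3h\,b_j\qquad\text{for all }j\in[N]\text{ and }h\in\{\gamma,2\gamma,\dots,2N\}.
\end{equation}
For $h=2N$ this follows directly from $1\le b_j\le2N/\gamma$. By \eqref{eq:update}, $2b_j\le\widetilde b_j^+\le48b_j$. Since $b_j\le b_j(\gamma/2)\le2b_j$, the column part of \eqref{eq:inv} holds at the next level. The transposed argument, conditional on $(u_i)$ and \eqref{eq:one}, gives the row part. It also gives
\begin{equation}\label{eq:core}
\bM\bM^\top+\gamma^2\bI\approx\bP\bG\bG^\top\bP+\gamma^2\bI.
\end{equation}

\emph{Step 3: the cost of a level.} By \eqref{eq:inv}, the expected number of rows selected by $\bP_h$ is at most $48\ell\gamma D/h$. Since $\gamma D\ge N\ge h$, the bound \eqref{eq:chern} shows that at most $97\ell\gamma D/h$ rows are selected. The same holds for $\bQ_h$. In particular, reading the core costs $\mathcal O(\ell^2D^2)$ entries.

Now condition on the current level, so that only the next uniform variables are random. The check of column $j$ at a scale $h\le N$ is performed only if the check at scale $2h$ was passed. By \eqref{eq:test} and \eqref{eq:Fbounds}, this has probability at most $192\,\ell h\,b_j/\gamma^2$. The expected number of entries read in all column checks is therefore at most
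\[
\sum_{h}\sum_{j\in[N]}\frac{192\,\ell h\,b_j}{\gamma^2}\cdot\frac{97\,\ell\gamma D}h\lesssim\ell^3D^2,
\]
because $\sum_jb_j=\gamma D$ and there are at most $1+\log_2N$ scales. The costs of different columns are independent. Each is at most $97\ell D$, since the row samples are nested. By \eqref{eq:chern} and $D\ge1$, the actual total is also $\mathcal O(\ell^3D^2)$. The row checks are treated in the same way.

\emph{Step 4: small singular values and the union bound.} Let $\bm\Theta$ be the orthogonal projection onto the span of the right singular vectors of $\bG$ with $\sigma_i\le\gamma$. Then $\bm\Theta\preceq\sqrt2\,\gamma(\bG^\top\bG+\gamma^2\bI)^{-1/2}$, so $\|\bm\Theta\bG^\top\be_i\|_2^2\le\sqrt2\,\gamma\,\widetilde a_i$. Each row of $\bP\bG\bm\Theta$ is thus deterministic or has squared norm at most $2\gamma^2/\ell$. By \eqref{eq:chern},
\begin{equation}\label{eq:small}
\|\bP\bG\bm\Theta\|_F^2\le2\sum_{i:\,\sigma_i\le\gamma}\sigma_i^2+2\gamma^2.
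\end{equation}
Over all levels we have excluded $\mathcal O(N\log^2N)$ events, each of conditional probability at most $4(N+1)e^{-\ell/80}\le8L^{-5}$. For $L\ge L_0$ their total probability is at most $L^{-2}$. Assume from now on that none of them occurs.

\emph{Step 5: the output.} By Step 3 and the geometric growth in \eqref{eq:D}, at most $C_1\ell^3D(\gamma)^2$ entries have been read when level $\gamma$ is recorded, with $C_1$ absolute. Since $D(N)\le2$, the first level is recorded if $L_0$ is large, and it satisfies $\gamma^2\ge\ell N$. Later levels satisfy this inequality by construction.

Let $\gamma$ be the level returned. If the budget was exhausted, then $L/4<C_1\ell^3D(\gamma/2)^2\le16C_1\ell^3D(\gamma)^2$. Otherwise $\gamma^2<4\ell N$, and $D(\gamma)\ge N/\gamma>\sqrt{L/(8\ell)}$. This proves (a).

The first part of (b) is in \eqref{eq:one}. Together with \eqref{eq:core} it gives $\widehat\sigma_i^2+\gamma^2\le\frac94(\sigma_i^2+\gamma^2)$, which implies the second part.

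For (c), use
\[
\|\bm\Pi\bP\bG\|_F^2\le\|\bm\Pi\bP\bG(\bI-\bm\Theta)\|_F^2+\|\bP\bG\bm\Theta\|_F^2.
\]
The last term is covered by \eqref{eq:small}. By \eqref{eq:one},
\[
(\bI-\bm\Theta)\bG^\top\bP^2\bG(\bI-\bm\Theta)\preceq(\bI-\bm\Theta)\big(\tfrac32\bG^\top\bG+\tfrac12\gamma^2\bI\big)(\bI-\bm\Theta)\preceq2\bG^\top\bG.
\]
So the $i$th squared singular value of $\bm\Pi\bP\bG(\bI-\bm\Theta)$ is at most $2\sigma_i^2$. By \eqref{eq:core}, it is also at most $\|\bm\Pi\bP\bG\|_2^2\le2\|\bm\Pi\bM\|_2^2+\gamma^2$. Summing over $i$ proves (c). \qed

\section{The learning algorithm and its error bound}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Choose $n_0\ge\max\{16,L_0\}$ so large that $d\coloneqq c_0\sqrt{L/\ell^3}\ge1$ for all $L\ge n_0$, and take $C\ge\max\{n_0,32\kappa\}$. If $n<n_0$, then $r=0$ and the MC average has MSE $\tau_0/n$. So assume $n\ge n_0$.

The numbers $k_s$ are nonincreasing and right-continuous in $\nu$, and they vanish for large $\nu$. Hence $\nu$ is well defined. We have $|J_s|\le\kappa k_s\le s/16$. By induction, the weights entering stage $s$ have at most $s$ nonzero entries, each at most $2/s$. Thus Lemma~\ref{lem:thin} applies at each stage, and the final weights have at most $n$ nonzero entries. Screening and thinning each read at most $L/4$ entries, so at most $L$ evaluations are made.

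Let $\mathcal F$ be the $\sigma$-field generated by the points, the seeds, and the screening. Given $\mathcal F$, the successive weight vectors form a martingale. Therefore $\E[\widehat f\,|\,\mathcal F]=\bar f$, which gives $\E[\widehat f]=f$ and
\begin{equation}\label{eq:split}
\E\|\widehat f-f\|_{L^2_\mu}^2=\E\|\widehat f-\bar f\|_{L^2_\mu}^2+\frac{\tau_0}N,\qquad\frac{\tau_0}N\le\frac{2S_r^2}L+\frac{2\tau_r}n.
\end{equation}
Define $T:\R^N\to L^2_\mu(\Omega)$ by $T\bc=\sqrt N\sum_jc_jy_j$, and let $\bm\delta_s$ be the change of the weights at stage $s$. The entries of $\bm\delta_s$ sum to zero, so $\widehat f-\bar f=2N^{-1/2}\sum_sT\bm\delta_s$. By orthogonality of martingale differences,
\begin{equation}\label{eq:mart}
\E\big[\|\widehat f-\bar f\|_{L^2_\mu}^2\,\big|\,\mathcal F\big]=\frac4N\sum_{s\in\mathcal S}\E\big[\|T\bm\delta_s\|_{L^2_\mu}^2\,\big|\,\mathcal F\big].
\end{equation}

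\emph{Step 1: the singular values of $\bG$ and $T$.} Write the Karhunen--Lo\`eve expansion as $g(\cdot,z)=f+\sum_k\sqrt{\lambda_k}\,\xi_k(z)\phi_k$, with orthonormal $\phi_k$ and centered, uncorrelated $\xi_k$ of unit variance. Put
\[
y_j'=\frac12\sum_{k\le r}\sqrt{\lambda_k}\,\big(\xi_k(z_j)-\xi_k(z_0)\big)\phi_k.
\]
Form $\bG'$ and $T'$ from the $y_j'$ as $\bG$ and $T$ were formed from the $y_j$, and set
\[
\alpha=\max\{\|\bG'\|_*,\|T'\|_*\},\qquad\rho=\max\{\|\bG-\bG'\|_F^2,\|T-T'\|_F^2\}.
\]
Each of $\bG'$ and $T'$ is a sum of at most $r$ terms of rank one, and the norm of the $k$th term has second moment $N^2\lambda_k/2$. Each of the two squared Frobenius norms has mean $N^2\tau_r/2$. By Minkowski's inequality,
\begin{equation}\label{eq:moments}
\E[\alpha^2]\le N^2S_r^2,\qquad\E[\rho]\le N^2\tau_r.
\end{equation}
Let $(\varsigma_i)$ be the singular values of either $\bG$ or $T$, and $(\varsigma_i')$ those of the corresponding truncation. Mirsky's inequality \cite{Bhatia} gives $\sum_i(\varsigma_i-\varsigma_i')^2\le\rho$. Since $\varsigma_i'=0$ for $i>r$ and $\varsigma_i\le2\max\{\varsigma_i',|\varsigma_i-\varsigma_i'|\}$, we get
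\begin{equation}\label{eq:K}
\sum_{i>r}\varsigma_i^2\le\rho,\qquad\sum_i\min\Big\{\varsigma_i,\frac{\varsigma_i^2}t\Big\}\le2\alpha+\frac{4\rho}t\quad\text{for all }t>0.
\end{equation}

\emph{Step 2: the good event.} Given the seeds, the rows of $\bG$ are independent, each has squared norm at most $N$, and the mean of $\bG^\top\bG$ is $T^*T$. Apply \eqref{eq:bern} with $\bm A=T^*T+\ell N\bI$ and $\theta=1/\ell$. With probability at least $1-L^{-2}$,
\begin{equation}\label{eq:pop}
T^*T\preceq2\bG^\top\bG+\ell N\bI.
\end{equation}
Let $\mathcal A\in\mathcal F$ be the event that \eqref{eq:pop} and the conclusions of Theorem~\ref{thm:screen} hold. Then $\PP(\mathcal A^c)\le2L^{-2}$. In Steps 3--6 we work on $\mathcal A$.

\emph{Step 3: the level reached.} By Theorem~\ref{thm:screen}(a), \eqref{eq:D}, and \eqref{eq:K},
\[
d\le D(\gamma)\le\frac{N+2\alpha}\gamma+\frac{4\rho}{\gamma^2},\qquad\text{hence}\qquad\gamma\lesssim\frac{N+\alpha}d+\sqrt{\frac\rho d}.
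\]
By \eqref{eq:K}, the sum $\sum_i\min\{\varsigma_i^2,\gamma^2\}$ is at most $r\gamma^2+\rho$, and also at most $2\gamma\alpha+4\rho$. If $r\le d$, we use the first bound. If $r>d$, we use the second, together with $\gamma\alpha\lesssim(N+\alpha)^2/d+\rho$ and $1/d\le r/d^2$. In both cases, and for both $\bG$ and $T$,
\begin{equation}\label{eq:omega}
\gamma^2+\sum_i\min\{\varsigma_i^2,\gamma^2\}\lesssim\omega\coloneqq\rho+\frac{(r+1)\,\ell^3(N+\alpha)^2}L.
\end{equation}

\emph{Step 4: from the active rows to $L^2_\mu$.} Put $\bm\Gamma=\bG^\top\bP^2\bG+\gamma^2\bI$. By \eqref{eq:pop} and Theorem~\ref{thm:screen}(a),(b),
\[
T^*T+\gamma^2\bI\preceq2(\bG^\top\bG+\gamma^2\bI)\preceq4\bm\Gamma.
\]
Expanding $T=T\bm\Gamma^{-1}\bm\Gamma$ gives
\begin{equation}\label{eq:lift}
T=U\bP\bG+E,\qquad U\coloneqq T\bm\Gamma^{-1}\bG^\top\bP,\qquad E\coloneqq\gamma^2T\bm\Gamma^{-1}.
\end{equation}
Here $\|U\|_2\le\|T\bm\Gamma^{-1/2}\|_2\|\bm\Gamma^{-1/2}\bG^\top\bP\|_2\le2$. Using $\bm\Gamma\succeq\gamma^2\bI$ and \eqref{eq:omega},
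\begin{equation}\label{eq:Ebound}
\|E\|_F^2\le\gamma^2\tr(T^*T\bm\Gamma^{-1})\le4\gamma^2\tr\big(T^*T(T^*T+\gamma^2\bI)^{-1}\big)\lesssim\omega.
\end{equation}

\emph{Step 5: the threshold $\nu$.} By Theorem~\ref{thm:screen}(b), $\widehat\sigma_i>2\gamma$ implies $\widehat\sigma_i\le2\sigma_i$. If a trial value $t>0$ is used in place of $\nu$, then by \eqref{eq:K},
\[
\sum_{s\in\mathcal S}s\,k_s\le\sum_i\ \sum_{s\in\mathcal S:\,s<2\sigma_i/t}s\le\frac4t\sum_{i:\,\sigma_i>tn/2}\sigma_i\le\frac{8\alpha}t+\frac{32\rho}{t^2n}.
\]
The minimality of $\nu$ therefore gives
\begin{equation}\label{eq:nu}
\nu\lesssim\frac\alpha L+\sqrt{\frac\rho{nL}}.
\end{equation}

\emph{Step 6: one stage of thinning.} Let $\bm\Pi_s$ be the orthogonal projection onto $V_s^\perp$, and let $m_s=\lfloor s/(16\kappa)\rfloor+1$. By the definition of $k_s$ and Theorem~\ref{thm:screen}(b),
\[
\|\bm\Pi_s\bM\|_2=\widehat\sigma_{k_s+1}\le\max\{\nu s,\,2\gamma,\,2\sigma_{m_s}\}.
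\]
Since $r\le n/(32\kappa)$ and $s>n$, we have $m_s>2r$. Thus \eqref{eq:K} gives $r\sigma_{m_s}^2\le\rho$, and so $\sum_i\min\{\sigma_i^2,\sigma_{m_s}^2\}\le2\rho$. Theorem~\ref{thm:screen}(c) and \eqref{eq:omega} now yield
\begin{equation}\label{eq:resid}
\|\bm\Pi_s\bP\bG\|_F^2\lesssim\omega+\sum_i\min\{\sigma_i^2,\nu^2s^2\}.
\end{equation}

Let $\bm R_s$ be the matrix that accompanies $J_s$ in Lemma~\ref{lem:ls}. The vector $\bG\bm\delta_s$ vanishes on $J_s$ and $\bP$ is diagonal, so $\bm R_s\bP\bG\bm\delta_s=0$. By \eqref{eq:lift},
\[
T\bm\delta_s=E_s\bm\delta_s,\qquad E_s\coloneqq U(\bI-\bm R_s)\bP\bG+E.
\]
Condition on $\mathcal F$, on $(J_s,\bm R_s)$, and on the weights $\bw$ entering the stage. By Lemma~\ref{lem:thin}, the mean of $\|E_s\bm\delta_s\|_{L^2_\mu}^2$ is at most $(8/s)\sum_jw_j\|E_s\be_j\|_{L^2_\mu}^2$. Given $\mathcal F$, the vector $\bw$ is independent of $(J_s,\bm R_s)$ and each $w_j$ has mean $1/N$. Applying Lemma~\ref{lem:ls} to every column of $\bP\bG$, and then \eqref{eq:Ebound} and \eqref{eq:resid}, we obtain
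\begin{equation}\label{eq:stage}
\E\big[\|T\bm\delta_s\|_{L^2_\mu}^2\,\big|\,\mathcal F\big]\le\frac8{sN}\,\E\big[\|E_s\|_F^2\,\big|\,\mathcal F\big]\lesssim\frac1{sN}\Big(\omega+\sum_i\min\{\sigma_i^2,\nu^2s^2\}\Big).
\end{equation}

\emph{Step 7: summation.} The elements of $\mathcal S$ are powers of two greater than $n$. Hence $\sum_{s\in\mathcal S}1/s\le2/n$, and for every $\sigma\ge0$,
\[
\sum_{s\in\mathcal S}\min\{\sigma^2/s,\nu^2s\}\le\min\{2\sigma^2/n,\,4\nu\sigma\}.
\]
This vanishes if $\nu=0$. Otherwise we sum it over $\sigma=\sigma_i$ and use \eqref{eq:K} with $t=\nu n$. The result is at most $8\nu\alpha+16\rho/n$, which is $\mathcal O(\alpha^2/L+\rho/n)$ by \eqref{eq:nu}. Inserting \eqref{eq:stage} in \eqref{eq:mart} gives, on $\mathcal A$,
\[
\E\big[\|\widehat f-\bar f\|_{L^2_\mu}^2\,\big|\,\mathcal F\big]\lesssim\frac1{N^2}\Big(\frac{\alpha^2}L+\frac\rho n+\frac{(r+1)\,\ell^3(N+\alpha)^2}{nL}\Big).
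\]
On $\mathcal A^c$ we use $\|\widehat f-\bar f\|_{L^2_\mu}\le2$, which contributes at most $8L^{-2}\le8/(nL)$. Taking expectations with \eqref{eq:moments} and using \eqref{eq:split} proves \eqref{eq:main}. \qed

\section{Optimality and the role of adaptivity}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume $|\widehat f|\le1$, since clipping the output does not increase the error.

\emph{Step 1: limited training.} Fix $m$ and disjoint intervals $I_1,\dots,I_m\subset\Omega$ of lengths $\lambda_i/2$. Divide $\mathbb H$ into $M$ equal cells. Let $\theta_1,\dots,\theta_m$ be independent and uniform on $[-1,1]$. Given these, let $\xi_{ij}\in\{-1,1\}$ be independent with means $\theta_i$. Set $g(x,z)=\xi_{ij}$ if $x\in I_i$ and $z$ is in the $j$th cell, and $g=0$ elsewhere.

As $M\to\infty$, the empirical covariance matrix of the vectors $(\xi_{ij})_{i\in[m]}$, $j\in[M]$, converges in probability to $\diag(1-\theta_i^2)$. When this matrix is at most $2\bI$, we have $g\in\mathcal G$. So $\PP(g\in\mathcal G)\to1$. Also, the value of $f$ on $I_i$ differs from $\theta_i$ by at most $M^{-1/2}$ in root mean square. All errors are bounded. The worst-case MSE of any method is therefore at least $\sum_i\int_{I_i}\E[(\widehat f(x)-\theta_i)^2]\,dx-o(1)$.

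Fix $x\in I_i$. Let $t$ be the number of distinct signs $\xi_{ij}$, $j\in[M]$, revealed in training and in the prediction at $x$. Then $\E[t]\le L_i+n$, where $L_i$ is the expected number of training evaluations in $I_i\times\mathbb H$. As a function of $(\theta_1,\dots,\theta_m)$, the likelihood of the observations is proportional to the product of the likelihoods of the revealed signs, however they were selected. The posterior law of $(1+\theta_i)/2$ is thus a beta law whose parameters sum to $t+2$. If $\bar\theta$ is the posterior mean of $\theta_i$, its posterior variance is $(1-\bar\theta^2)/(t+3)$. We have $\E[\bar\theta^2]\le\E[\theta_i^2]=1/3$, and so $\E[(1-\bar\theta^2)^{1/2}]\ge2/3$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bayes}
\E[(\widehat f(x)-\theta_i)^2]\ge\E\Big[\frac{1-\bar\theta^2}{t+3}\Big]\ge\frac{4/9}{L_i+n+3}\ge\frac1{9(n+L_i)}.
\end{equation}
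The worst-case MSE is therefore at least $\frac1{18}\sum_{i\le m}\lambda_i/(n+L_i)-o(1)$, where $\sum_iL_i\le L$.

Sorting the $L_i$ in decreasing order does not increase this sum. Let $r$ be the number of indices with $L_i\ge n$. Another use of the Cauchy--Schwarz inequality gives
\[
\sum_{i\le m}\frac{\lambda_i}{n+L_i}\ge\sum_{i\le r}\frac{\lambda_i}{2L_i}+\frac{\tau_r-\tau_m}{2n}\ge\frac12\Big(\frac{S_r^2}L+\frac{\tau_r-\tau_m}n\Big).
\]
Letting $M\to\infty$ and then $m\to\infty$, we conclude that
\begin{equation}\label{eq:low1}
e^2(L,n)\ge\frac1{36}\inf_{r\ge0}\Big\{\frac{S_r^2}L+\frac{\tau_r}n\Big\}.
\end{equation}

\emph{Step 2: nonadaptive training.} Shift all the intervals by the same independent uniform variable, modulo one. Given the shift, \eqref{eq:bayes} holds with $L_i$ depending on the shift. If training is nonadaptive, the mean of $L_i$ is at most $L\lambda_i/2$. Jensen's inequality and the same limits give
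\[
e^2_{\rm non}(L,n)\ge\frac1{18}\sum_i\frac{\lambda_i}{n+L\lambda_i}\ge\frac1{36}\sum_i\min\Big\{\frac1L,\frac{\lambda_i}n\Big\}=\frac1{36}\min_{r\ge0}\Big\{\frac rL+\frac{\tau_r}n\Big\}.
\]

\emph{Step 3: limited prediction.} Put $k=2n$. Take disjoint intervals $\Omega_1,\Omega_2,\ldots\subset\Omega$ of lengths $|\Omega_l|=k\lambda_{lk}$. By monotonicity of $(\lambda_i)$, their total length lies between $\tau_k$ and $1$. Divide each $\Omega_l$ into finitely many cells of length at most $\delta$, and each cell into $2^k$ equal parts labeled by $\bm\eta\in\{-1,1\}^k$. Give each cell an independent uniform vector $\bm\zeta\in\{-1,1\}^k$. For $x$ in the part $\bm\eta$ of that cell, put $\psi_j(x)=\eta_j\zeta_j$, $j\in[k]$. Let $j_l(z)-1$ be the $l$th digit of $z$ in base $k$. Define $g(x,z)=\psi_{j_l(z)}(x)$ for $x\in\Omega_l$, and $g=0$ elsewhere.

The digits of $Z$ are independent, so different intervals are uncorrelated. On $\Omega_l$, the functions $\psi_1,\dots,\psi_k$ are orthogonal with squared norm $k\lambda_{lk}$. This interval therefore contributes the covariance eigenvalue $\lambda_{lk}$ with multiplicity $k-1$. Hence $g\in\mathcal G$ for every choice of the vectors $\bm\zeta$.

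On these intervals $f=k^{-1}\sum_j\psi_j$. Training touches cells of total length at most $L\delta$. If $x$ lies in another cell, the prediction at $x$ reveals at most $n$ of the $2n$ signs of that cell. The conditional variance of $f(x)$ is then at least $n/k^2=1/(4n)$. Letting $\delta\to0$ gives
\begin{equation}\label{eq:low2}
e^2(L,n)\ge\frac{\tau_{2n}}{4n}.
\end{equation}

Finally, $\mathcal E_{2n}(L,n)\le S_r^2/L+\tau_r/n+\tau_{2n}/n$ for every $r\ge0$, as one sees by using $\min\{r,2n\}$ in \eqref{eq:E}. By \eqref{eq:low1} and \eqref{eq:low2}, $\mathcal E_{2n}(L,n)\le(36+4)\,e^2(L,n)$. \qed

\subsection{Proof of Corollary~\ref{cor:poly}}

In this proof, constants may depend on $a$. We have $\tau_r\asymp(r+1)^{1-2a}$.

Let $a>1$. Then $\mathcal E_{2n}\ge\max\{1/L,\tau_{2n}/n\}\gtrsim\mathcal R$, and $S_r\lesssim1$. For $r=\lfloor\min\{n/C,n_*\}\rfloor$, the first two terms of \eqref{eq:main} are $\mathcal O(\mathcal R)$. The third is $\mathcal O(\min\{1,n_*/n\}\log^3(2L)/L)$. This is always $\mathcal O(\mathcal R\log^3(2L))$. It is $\mathcal O(1/L)$ when $n\ge n_*\log^3(2L)$, and $\mathcal O(n^{-2a})$ when $n\le n_*/\log^3(2L)$.

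Let $1/2<a<1$, and put $m=\min\{n,L/n\}$. Then $\mathcal R\asymp m^{1-2a}/n$, and $S_r^2\asymp r^{2-2a}$ for $r\ge1$. Consider any $r\le2n$. If $r<L/n$, then $r+1\le3m$ and $\tau_r/n\gtrsim\mathcal R$. Otherwise $m\asymp L/n$ and $S_r^2/L\gtrsim\mathcal R$. Thus $\mathcal E_{2n}\gtrsim\mathcal R$. For $r=\lfloor m/C\rfloor$, the first two terms of \eqref{eq:main} are $\mathcal O(\mathcal R)$, and the third is $\mathcal O(\mathcal R\,m^2\log^3(2L)/L)$. It remains to note that $m^2\le L$ always, and that $m^2\le L/\log^6(2L)$ in the two stated ranges of $n$. \qed

\end{document}
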